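# Are Invariant Velocities Invariant Effects? A Characterization of Contrast Penalties for Counterfactual Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

A flow-matching generator can be regularized by requiring the difference between two interventions' velocity fields to be the same in every environment. Kim, Zhu, Zabih and Santacatterina (2026) use this penalty to enforce invariant treatment effects on images. We ask which outcome laws satisfy it.

We first give a classification that needs no density, support or moment assumption. For almost every choice of units for the outcome coordinates, the penalty vanishes exactly when the outcome has three independent blocks: one affected only by the environment, one affected only by the intervention, and a Gaussian block that both translate. In fixed coordinates, one non-resonant zero of the contrast forces all environments to coincide. However, exceptions to the block structure exist in every dimension above one, and a Radon–Hurwitz number counts how many factors can act on all directions at once.

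Finally, the penalty guarantees invariant treatment effects only for affine utilities. At every positive weight, it can reverse the sign of an effect that was invariant.

## 1 Introduction

A policy can transfer between environments that have different outcome laws, provided the effects of interventions agree (Saengkyongam et al., 2024). This is weaker than the invariance of conditional laws studied by Peters et al. (2016).

Kim et al. (2026) draw the same distinction for their counterfactual generator, ADIGen. They prefer a penalty on conditional average treatment effects (CATEs) to a divergence penalty on whole laws. For images, they compute the contrast on the generator's velocity field (their Appendix B.1). Their analysis assumes that the oracle generator has zero penalty. The velocity version of that assumption raises three questions.

First, which laws satisfy it? Invariant contrasts mean that scores add at every noise level, the property behind compositional generation (Liu et al., 2022; Wang et al., 2023). It fails in general (Du et al., 2023). Most closely, Bradley et al. (2025) prove that it holds for *factorized conditionals*, where different factors act on independent blocks of orthonormal coordinates. Other work corrects or bounds the error of composition (Skreta et al., 2025; Mitra et al., 2026; Soiffer et al., 2026). We know of no published converse for arbitrary laws.

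Second, can two factors act on the same features and still have additive velocities? This matters when a batch effect and a drug both alter the whole image.

Third, what does the penalty imply for decisions? Policies depend on contrasts of expected utility, and a velocity field is a nonlinear function of the outcome law.

Our contributions answer these questions in turn.

**1. A Classification for Arbitrary Laws.** Outside a null set of coordinate scalings, factorized conditionals are necessary, up to one Gaussian location block (Theorem 1). For scalar outcomes there is no exceptional set.

**2. Rigidity and Its Exceptions.** Under a condition at one point, a velocity contrast determines both outcome laws (Theorem 2). Yet the unrestricted converse to the theorem of Bradley et al. is false, even allowing a Gaussian block. We construct additive families that factorize in no linear coordinates, and find the exact number of factors that can overlap fully (Theorem 3).

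**3. Consequences for Decisions.** Velocity invariance is neither necessary nor sufficient for CATE invariance. With unlimited data and an unrestricted model, the penalty can produce a policy worse than the logger (Theorems 4 and 5).

## 2 Velocity Invariance under General Interventions

**Data.** We fix the covariates and omit them. Let $P_{ea}$ be the law of the outcome $Y\in\mathbb R^d$ in environment $e\in\mathcal E$ under intervention $a\in\mathcal A$. Both index sets are arbitrary, and each has a reference element $0$. The $P_{ea}$ are arbitrary Borel probability measures.

Flow matching (Lipman et al., 2023) draws an independent $U\sim N(0,I)$, sets $Y_\tau=\tau Y+(1-\tau)U$, and learns

$$v_{ea}(\tau,z)=\mathbb E_{ea}[\,Y-U\mid Y_\tau=z\,],\qquad 0<\tau<1 .$$

Bayes' formula defines this conditional mean even when $Y$ has no moments.

**Objective.** The contrast of intervention $a$ in environment $e$ is $v_{ea}-v_{e0}$. We read the shared noise and time of Kim et al. as evaluating all fields at the same $(\tau,z)$. Their penalty is the mean squared difference between contrasts in different environments.

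Call the family *velocity invariant* if

$$\square v:=v_{ea}-v_{e0}-v_{0a}+v_{00}\equiv0\qquad\text{for all }e,a. \tag{1}$$

The fields are real analytic. Hence, whenever the evaluation point $(\tau,z)$ has a density, $\mathbb E\|\square v\|^2=0$ is equivalent to $\square v\equiv0$. We seek the families that satisfy (1).

**Approach.** The heat equation turns (1) into a constraint on the inner product of the environment contrast and the intervention contrast. Step 1 solves this constraint in generic coordinates. Step 2 studies it near a zero of a contrast, and Step 3 constructs the exceptions. Section 3 returns to decisions. Proofs are in Appendix A.

### Step 1. Generic Coordinates

The units of an outcome's coordinates are usually a preprocessing choice. A *scaling* replaces $Y$ by $DY$, where $D$ is diagonal with positive entries. The noise $U$ remains standard.

**Theorem 1 (Classification of velocity-invariant laws).** *The following are equivalent.*

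*(i) The family is velocity invariant after each scaling in a set of positive Lebesgue measure.*

*(ii) It is velocity invariant after every scaling.*

*(iii) The coordinates split into three possibly empty blocks $S_E,S_A,S_N$, on which*

$$P_{ea}=R_e\otimes Q_a\otimes N(b_e+m_a,\Sigma)\qquad\text{for all }e,a. \tag{2}$$

*Here $R_e$ and $Q_a$ are arbitrary laws, and $\Sigma\succeq0$ does not depend on $(e,a)$.*

*When $d=1$, these conditions are also equivalent to velocity invariance in the given units.*

Thus a coordinate affected by both factors must be Gaussian, possibly degenerate, and both factors can only move its mean.

The main step is the scalar case, which we settle through the complex zeros of the noised densities. The heat equation alone cannot give the result. Its solutions $1$, $e^{t/2}\cosh y$, $e^{t/2}\sinh y$ and $e^{2t}\sinh 2y$ have additive logarithmic derivatives, but they are not all positive.

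A learned latent space has no preferred axes either. Allowing all linear coordinates leaves three possibilities.

**Corollary 1.1 (Generic latent coordinates).** *Suppose the laws of $LY$ are velocity invariant for a positive-measure set of invertible matrices $L$. Then at least one of the following holds:*

- *$P_{ea}$ does not depend on $e$;*
- *$P_{ea}$ does not depend on $a$;*
- *$P_{ea}=N(b_e+m_a,\Sigma)$ for all $e,a$.*

In generic coordinates, for non-Gaussian outcomes that respond to the intervention, the contrast penalty therefore demands as much as the divergence penalty. The result is similar in spirit to the characterization by Roth and Sant'Anna (2023) of parallel trends that survive all monotone transformations.

### Steps 2–3. Rigidity and Exceptions in Fixed Coordinates

We now fix the coordinates. A contrast is a gradient field, so its Jacobian in $z$ is symmetric. Call a symmetric matrix *non-resonant* if its eigenvalues satisfy $\sum_i\alpha_i\gamma_i\ne0$ for every nonzero $\alpha\in\mathbb Z_{\ge0}^d$. Every definite matrix is non-resonant, as is almost every symmetric matrix.

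**Theorem 2 (One zero determines the laws).** *Let the family be velocity invariant. Suppose some contrast $v_{0a}-v_{00}$ vanishes at a point $(\tau,z)$ where its Jacobian is non-resonant. Then $P_{ea'}=P_{0a'}$ for all $e$ and $a'$.*

For example, suppose $P_{00}$ and $P_{0a}$ are Gaussian and their covariances differ by a definite matrix. Then no batch effect of any kind is compatible with zero penalty.

The theorem is also an identification result. Up to a known factor, the contrast is the gradient of the log-odds of the Bayes classifier between two noised outcome laws. Under the stated condition, that classifier determines both laws.

Resonance does permit other solutions. Index the environment and intervention by $e,a\in\{-1,1\}$, and take

$$P_{ea}=N(0,\Sigma_{ea}),\qquad \Sigma_{ea}=\begin{pmatrix}2+e&a\\ a&2-e\end{pmatrix}.$$

The determinant of $\Sigma_{ea}+tI$ is $(2+t)^2-2$ in all four cases. Its inverse is therefore affine in $(e,a)$, and (1) holds. Yet each factor changes the covariance by a matrix of full rank.

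To measure how far this extends, consider $n$ binary factors, such as an environment and the treatments of $n-1$ units. Call the $2^n$ laws *additive* if each factor's velocity contrast does not depend on the values of the other factors. Call them *fully overlapping* if, at some $(\tau,z)$, all $n$ contrasts vanish and have invertible Jacobians.

For $N=2^{4p+q}\cdot(\text{odd})$ with $0\le q\le3$, the Radon–Hurwitz number is $\varrho(N)=8p+2^q$.

**Theorem 3 (Additivity without factorization).**

*(i) For $n\ge2$, an additive, fully overlapping family on $\mathbb R^d$ exists if and only if*

$$d\text{ is even}\qquad\text{and}\qquad n\le1+\varrho(d/2).$$

*(ii) For every $d\ge2$, there are velocity-invariant families that do not have the form (2) in any linear coordinates. Both Gaussian and non-Gaussian examples exist.*

The bound in (i) applies to arbitrary laws. It gives $2,3,5,9$ factors in dimensions $2,4,8,16$. Part (ii) shows that the exceptional set in Theorem 1 cannot be removed in any dimension above one.

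The algebra behind the construction is that of Clifford systems. Their connection with quadratic forms having orthogonal gradients is known from harmonic morphisms (Ou and Wood, 1996).

## 3 Consequences for Policy Learning

For a utility $g$, write $\mu_e(a)=\int g\,dP_{ea}$. The policy of Kim et al. maximizes expected utility minus $\beta$ times the KL divergence from the logger $\pi_b$. It is the tilt proportional to $\pi_b(a)\exp\{\mu_e(a)/\beta\}$. With a common logger, this policy transfers when the CATE $\mu_e(a)-\mu_e(0)$ does not depend on $e$.

**Theorem 4 (Which effects transfer).** *Every velocity-invariant family satisfies the convolution identity*

$$P_{ea}*P_{00}=P_{e0}*P_{0a}.$$

*A continuous utility has an invariant CATE in every velocity-invariant family under which it is integrable if and only if it is affine.*

In particular, zero penalty does not by itself certify an invariant effect on a neural image score. In the other direction, enforcing the penalty can damage an effect that is already invariant.

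**Setup.** Let $e,a\in\{0,1\}$ be independent and uniform, let $g(y)=y$, and let

$$P_{ea}=N(be+\delta a,\sigma_a^2),\qquad b>0,\quad 0<\sigma_1<\sigma_0 .$$

The environment only shifts the outcome, and the CATE is $\delta$ in both environments.

Let $p_{ea}(\tau,\cdot)$ be the density of $Y_\tau$, and put $\bar p=\sum_{e,a}p_{ea}$. Up to constants, the population flow-matching loss plus the penalty at the noised training points is

$$\int_0^1\!\!\int_{\mathbb R}\Big[\sum_{e,a}p_{ea}(\hat v_{ea}-v_{ea})^2+\lambda\,\bar p\,(\square\hat v)^2\Big]dz\,d\tau. \tag{3}$$

We minimize (3) over all fields and take the continuous version of the minimizer. Outcomes are generated by integrating it from $U\sim N(0,1)$.

**Theorem 5 (The penalty can reverse an invariant effect).** *For every $\lambda>0$ there is $\delta_0>0$ such that, whenever $0<\delta<\delta_0$, the generated CATE is negative in environment $1$. For every $\beta>0$, the resulting tilt has lower true value there than the uniform logger. With $\lambda=0$, the generator is exact.*

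## 4 Conclusion

Velocity invariance is a strong structural condition on outcome laws. In generic units it means independent blocks together with a Gaussian location model, while special coordinates admit families built from Clifford systems. A penalty meant to transfer a policy should therefore compare generated utilities, as Kim et al. do in their synthetic experiment.

Our classification concerns exact invariance and gives no stability rate. We also do not classify all exceptional families. In particular, we do not know whether one can have compact support.

## References

- Bradley, A., Nakkiran, P., Berthelot, D., Thornton, J., and Susskind, J. M. (2025). Mechanisms of projective composition of diffusion models. *ICML*. arXiv:2502.04549.
- Du, Y., et al. (2023). Reduce, reuse, recycle: Compositional generation with energy-based diffusion models and MCMC. *ICML*.
- Hayman, W. K. (1964). *Meromorphic Functions*. Oxford.
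- Kim, R. C., Zhu, J., Zabih, R., and Santacatterina, M. (2026). Are good generators good decision-makers? Policy learning for general interventions via retargeted counterfactual generation. arXiv:2606.07399.
- Lipman, Y., Chen, R. T. Q., Ben-Hamu, H., Nickel, M., and Le, M. (2023). Flow matching for generative modeling. *ICLR*.
- Liu, N., Li, S., Du, Y., Torralba, A., and Tenenbaum, J. B. (2022). Compositional visual generation with composable diffusion models. *ECCV*.
- Mitra, S., Yuceel, E., Giles, N., and Pai, A. (2026). Factored diffusion policies. arXiv:2605.22596.
- Ou, Y.-L., and Wood, J. C. (1996). On the classification of quadratic harmonic morphisms between Euclidean spaces. *Algebras, Groups and Geometries*.
- Peters, J., Bühlmann, P., and Meinshausen, N. (2016). Causal inference by using invariant prediction. *JRSS B*.
- Roth, J., and Sant'Anna, P. H. C. (2023). When is parallel trends sensitive to functional form? *Econometrica*.
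- Saengkyongam, S., Pfister, N., Klasnja, P., Murphy, S., and Peters, J. (2024). Effect-invariant mechanisms for policy generalization. *JMLR*.
- Shapiro, D. B. (2000). *Compositions of Quadratic Forms*. De Gruyter.
- Skreta, M., et al. (2025). Feynman–Kac correctors in diffusion: Annealing, guidance, and product of experts. *ICML*.
- Soiffer, D., Squires, C., Guan, Y., Hartford, J., and Ravikumar, P. (2026). Catastrophic compositional generation. arXiv:2606.23920.
- Wang, Z., Gui, L., Negrea, J., and Veitch, V. (2023). Concept algebra for (score-based) text-controlled generative models. *NeurIPS*.

---

# Supplementary Material

## A Proofs

### A.1 Setup

We use four classical facts.

**(F1) Analytic functions.** A real-analytic function on a connected open set is identically zero if it vanishes on a set of positive measure. In particular, a product of two nonzero such functions is nonzero.

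**(F2) Hadamard factorization.** An entire function of order at most two with finitely many zeros equals $pe^q$, where $p,q$ are polynomials and $\deg q\le2$.

**(F3) Nevanlinna theory (Hayman, 1964).** Write $m(r,\phi)=\frac1{2\pi}\int_0^{2\pi}\log^+|\phi(re^{i\vartheta})|\,d\vartheta$. Meromorphic functions of finite order form a field closed under differentiation. Every nonzero such $\phi$ satisfies $m(r,\phi'/\phi)=O(\log r)$. An entire function with $m(r,\phi)=O(\log r)$ is a polynomial.

**(F4) Hurwitz–Radon theorem (Shapiro, 2000).** The largest number of real orthogonal $N\times N$ matrices satisfying $O_iO_j^\top+O_jO_i^\top=0$ for $i\ne j$ is $\varrho(N)$.

**Noised densities.** For $C\succ0$, let $u_{ea}(C,\cdot)$ be the density of $P_{ea}*N(0,C)$, and let $\ell_{ea}=\log u_{ea}$. The defining integral converges locally uniformly for complex $y$ and for complex $C^{-1}$ with positive definite real part. Hence $u_{ea}$ and $\ell_{ea}$ are real analytic in $(C,y)$.

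For fixed $C$, the density is entire in $y$ and satisfies

$$|u_{ea}(C,y+iy')|\le\det(2\pi C)^{-1/2}\exp(y'^\top C^{-1}y'/2).$$

It therefore has order at most two. It determines $P_{ea}$, because a Gaussian characteristic function has no zeros.

Put $t=((1-\tau)/\tau)^2$ and $y=z/\tau$. Since $Y_\tau/\tau=Y+\sqrt t\,U$, Tweedie's formula gives

$$v_{ea}(\tau,z)=y+(t+\sqrt t)\,\nabla\ell_{ea}(tI,y). \tag{4}$$

Write $\ell=\ell_{00}$, $F_e=\ell_{e0}-\ell$ and $G_a=\ell_{0a}-\ell$. By (4), the laws of $LY$ are velocity invariant exactly when

$$\ell_{ea}=\ell+F_e+G_a+c_{ea}(C) \tag{5}$$

for all $C=t(L^\top L)^{-1}$ with $t>0$, where $c_{ea}$ does not depend on $y$.

**Evolution equations.** Let $C=\operatorname{diag}(\mathbf t)$ and $\partial_j=\partial/\partial y_j$. The heat equation $\partial_{t_j}u=\frac12\partial_j^2u$ shows that each $H=\ell_{ea}-\ell$ satisfies

$$\partial_{t_j}H=\tfrac12\partial_j^2H+\tfrac12(\partial_jH)^2+\partial_j\ell\,\partial_jH. \tag{6}$$

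Suppose (5) holds for all diagonal $C$. Subtracting the equations for $F_e$ and $G_a$ from the equation for $F_e+G_a+c_{ea}$ gives

$$\partial_jF_e\,\partial_jG_a=\partial_{t_j}c_{ea}(\mathbf t)\qquad\text{for every }j. \tag{7}$$

If (5) holds only for $C=tI$, we first sum (6) over $j$ and obtain

$$\nabla F_e\cdot\nabla G_a=c_{ea}'(t). \tag{8}$$

The same inner product appears in the Feynman–Kac corrections for composed scores (Skreta et al., 2025; Soiffer et al., 2026).

### A.2 Scalar Rigidity

**Lemma 6.** *Let $u_{00},u_{10},u_{01},u_{11}$ be the convolutions with $N(0,t)$ of four nonzero finite positive measures on $\mathbb R$. Suppose $u_{00}u_{11}=e^{c(t)}u_{10}u_{01}$ for all $t>0$. If $\frac{dc}{dt}(t_0)\ne0$, then $F=\log(u_{10}/u_{00})$ and $G=\log(u_{01}/u_{00})$ are affine in $y$ at time $t_0$.*

*Proof.* We derive a differential identity, use it to cancel complex poles, and then consider whether there are finitely many poles. Primes denote derivatives in $y$.

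**Step 1: A differential identity.** Let $f=F'$, $k=G'$ and $\kappa=dc/dt$. By (7), $fk=\kappa(t)$. Differentiating (6) gives

$$\partial_tf=\tfrac12f''+ff'+(\ell'f)',$$

and the same equation holds for $k$. Since $(fk)'=(fk)''=0$,

$$\frac{d\kappa}{dt}=k\,\partial_tf+f\,\partial_tk=-f'k'+\kappa\,(f'+k'+2\ell'').$$

Fix $t=t_0$. Set $h=f'/f=-k'/k$ and $W=u_{10}u_{01}$. Dividing by $\kappa$ gives

$$(W'/W)'+h^2=\text{constant}. \tag{9}$$

Both (9) and $fk=\kappa$ extend to identities between meromorphic functions on $\mathbb C$. It suffices to prove $h\equiv0$, so suppose otherwise.

**Step 2: Cancelling the poles.** The functions $f$ and $k$ are logarithmic derivatives, so their poles are simple. Since $fk=\kappa\ne0$, the zeros of each are the poles of the other.

Let $Z$ be the set of poles of $f$ or $k$. The poles of $h$ are exactly the points of $Z$. Its residue is $-1$ at a pole of $f$ and $+1$ at a pole of $k$.

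Use a local coordinate $\zeta=y-y_0$. At a zero of $W$ of order $n$, we have $(W'/W)'=-n\zeta^{-2}+O(1)$. By (9), the zeros of $W$ are therefore exactly the points of $Z$, and all are simple. At each of them,

$$h^2=\zeta^{-2}+O(1),\qquad\text{so}\qquad h=\mp\zeta^{-1}+O(\zeta).$$

Because $W=u_{10}u_{01}=e^{-c}u_{00}u_{11}$, all four functions $u_{ea}$ have only simple zeros. Every residue of $f$ or $k$ is thus $\pm1$.

At a pole of $f$, we have $(\log(\zeta f))'=h+\zeta^{-1}=O(\zeta)$. Consequently

$$f^2=\zeta^{-2}+O(1),\qquad h'=\zeta^{-2}+O(1),\qquad k=O(\zeta).$$

At a pole of $k$, the same argument gives $k^2=\zeta^{-2}+O(1)$, $h'=-\zeta^{-2}+O(1)$ and $f=O(\zeta)$. It follows that

$$Q=h'-f^2+k^2\qquad\text{and}\qquad R=h^2-f^2-k^2$$

are entire. Direct differentiation gives $R'=2hQ$. Since $h$ has a pole at each point of $Z$, the function $Q$ vanishes on $Z$.

Apply (F3) to $u_{10}/u_{00}$, $u_{01}/u_{00}$, $f$ and $h$. This gives

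$$m(r,Q)\le m(r,h)+m(r,h'/h)+2m(r,f)+2m(r,k)+\log3=O(\log r).$$

Hence $Q$ is a polynomial.

**Step 3: Infinitely many poles.** If $Z$ is infinite, then $Q\equiv0$. On the real line the densities are positive, so $f$ and $k$ are real, finite and nonzero. Thus $w=\log|f/k|$ is smooth on all of $\mathbb R$. It satisfies $w'=2h$ and

$$w''=2(f^2-k^2)=4|\kappa|\sinh w.$$

We claim that $w\equiv0$. Otherwise, after replacing $w$ by $-w$ and reflecting $y$ if needed, there is $y_0$ with $w_0=w(y_0)>0$ and $w'(y_0)\ge0$. Then $w$ is strictly increasing to the right of $y_0$, where

$$w'^2\ge8|\kappa|(\cosh w-\cosh w_0).$$

Every $y>y_0$ would then satisfy

$$y-y_0\le\int_{w_0}^\infty\frac{ds}{\sqrt{8|\kappa|(\cosh s-\cosh w_0)}}<\infty,$$

which is impossible. So $w\equiv0$ and $h\equiv0$, a contradiction.

**Step 4: Finitely many poles.** If $Z$ is finite, (F2) applies to every $u_{ea}$. Then $f$ is a nonzero rational function, so $h\to0$ at infinity.

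Write $W=pe^q$ as in (F2). Equation (9) says that $(p'/p)'+h^2$ is constant. Both terms vanish at infinity, so the constant is zero. Since $p$ has no real zeros,

$$\int_{\mathbb R}h^2\,dy=-\big[p'/p\big]_{-\infty}^{\infty}=0.$$

The function $h$ is real on $\mathbb R$, so $h\equiv0$, again a contradiction. ∎

### A.3 Proof of Theorem 1

Under (2), the noised score is a term depending on $e$ plus a term depending on $a$. Scalings preserve the form (2). Hence (iii) implies (ii), which implies (i).

Under (i), for each $y$ the analytic function

$$\mathbf t\mapsto\nabla(\ell_{ea}-\ell-F_e-G_a)(\operatorname{diag}\mathbf t,y)$$

vanishes on a set of positive measure. By (F1), equation (5) holds for every diagonal $C$. When $d=1$, velocity invariance in the given units already says this. It remains to deduce (iii).

All functions below are considered on $(0,\infty)^d\times\mathbb R^d$. For $H=F_e$ or $H=G_a$, let $S(H)=\{j:\partial_jH\not\equiv0\}$.

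Join two coordinates $i,j$ by an edge if $\partial_i\partial_j\ell\not\equiv0$. Call a set of coordinates *separated* if it is a union of components of this graph.

**Step 1: Each $S(H)$ is separated.** Take $i\notin S(H)$ and $j\in S(H)$. Applying $\partial_i$ to (6) gives

$$0=(\partial_i\partial_j\ell)\,\partial_jH.$$

By (F1), $\partial_i\partial_j\ell\equiv0$.

**Step 2: Shared coordinates have constant contrasts.** Fix $e,a$, abbreviate $F=F_e$ and $G=G_a$, and let $S=S(F)\cap S(G)$. We claim that $\partial_jF$ and $\partial_jG$ do not depend on $y$ when $j\in S$.

By (7) and (F1), $\kappa_j=\partial_jF\,\partial_jG$ is a nonzero analytic function of $\mathbf t$ alone. If $i\notin S(F)$, then $\partial_i\partial_jF=0$, and so

$$0=\partial_i\kappa_j=\partial_jF\,\partial_i\partial_jG.$$

Thus $\partial_i\partial_jG=0$ as well. The case $i\notin S(G)$ is symmetric. Therefore $\partial_jF$ and $\partial_jG$ depend on $y$ only through $y_S$.

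Choose $\mathbf t$ with $\kappa_i(\mathbf t)\ne0$ for every $i\in S$. Such points are dense. Fix $i\in S$, and freeze $(t_l,y_l)$ for all $l\ne i$.

As a function of $(t_i,y_i)$, each of the four densities is the Gaussian convolution of a nonzero finite positive measure on $\mathbb R$. For a law $P$, this measure is the image under $x\mapsto x_i$ of

$$\prod_{l\ne i}(2\pi t_l)^{-1/2}e^{-(y_l-x_l)^2/(2t_l)}\,P(dx).$$

Lemma 6 gives $\partial_i^2F=\partial_i^2G=0$ at this $\mathbf t$, for all $y$.

Hence $\partial_jF$ and $\partial_jG$ are affine in each coordinate of $y_S$ separately, and so are polynomials in $y$. Their product is a nonzero constant, so both are constant. Continuity extends the claim to every $\mathbf t$.

**Step 3: Assembling the blocks.** Let $T_E=\bigcup_eS(F_e)$ and $T_A=\bigcup_aS(G_a)$. Define

$$S_N=T_E\cap T_A,\qquad S_A=T_A\setminus T_E,\qquad S_E=\{1,\dots,d\}\setminus T_A.$$

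By Step 1, these sets are separated. So $\ell$ is a sum of three functions, one for each block.

Take $j\in S_N$ and any $e$. Either $\partial_jF_e\equiv0$, or $j\in S(F_e)\cap S(G_a)$ for some $a$. In both cases, $\partial_jF_e$ does not depend on $y$. Thus $F_e$ is a function of $y_{S_E}$ plus a linear function of $y_{S_N}$. Likewise, $G_a$ is a function of $y_{S_A}$ plus a linear function of $y_{S_N}$.

For $i,j\in S_N$, choose $e$ with $j\in S(F_e)$. Applying $\partial_i$ to (6) gives

$$\partial_{t_j}\partial_iF_e=(\partial_i\partial_j\ell)\,\partial_jF_e.$$

So $\partial_i\partial_j\ell$ does not depend on $y$. This holds first on the dense set of $\mathbf t$ where $\partial_jF_e\ne0$, and then everywhere by continuity. The $S_N$ part of $\ell$ is therefore quadratic.

**Step 4: Removing the noise.** Set $C=I$. By (5) and Step 3, $u_{ea}$ is a product of three densities. The first depends only on $e$, and the second only on $a$. The third is Gaussian, with a common covariance and a mean of the form $b_e+m_a$.

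Dividing characteristic functions by $e^{-\|\xi\|^2/2}$ gives (2). The resulting $\Sigma$ is positive semidefinite because a characteristic function is bounded. ∎

### A.4 Proof of Corollary 1.1

The map $L\mapsto(L^\top L)^{-1}$ is analytic, and it maps each component of $GL_d(\mathbb R)$ onto the positive definite matrices. By (F1), equation (5) holds for every $C\succ0$. Theorem 1 therefore applies in every orthonormal basis.

Take $C=I$. If every $F_e$ is constant in $y$, then (5) shows that $P_{ea}$ does not depend on $e$. If every $G_a$ is constant, it does not depend on $a$.

Otherwise, choose nonconstant $F_e$ and $G_a$. For each of them, the directions along which it is constant form a proper subspace. Choose an orthonormal basis with no vector in either subspace.

Under (2), $G_a$ is constant along $S_E$, and $F_e$ is constant along $S_A$. In the chosen basis both blocks must be empty, which leaves the Gaussian case. ∎

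### A.5 Proof of Theorem 2

We apply Poincaré's classical non-resonance argument for first integrals.

By (4), at some noise level $t$ the function $G_a$ has a critical point with a non-resonant Hessian. Evaluating (8) there shows that its right side is zero. Hence $\nabla F_e\cdot\nabla G_a\equiv0$ at this noise level.

Move the critical point to the origin, and diagonalize the Hessian by a rotation. Let its eigenvalues be $\gamma_i$.

Suppose $F_e$ is not constant. Let $F^{(n)}$ be the nonzero homogeneous term of least degree $n\ge1$ in its Taylor series. The terms of degree $n$ in $\nabla F_e\cdot\nabla G_a=0$ give

$$\sum_i\gamma_iy_i\,\partial_iF^{(n)}=0.$$

This operator multiplies the monomial $y^\alpha$ by $\sum_i\alpha_i\gamma_i\ne0$, a contradiction.

So $F_e$ is constant. By (5), the probability densities $u_{ea'}$ and $u_{0a'}$ are proportional, and hence equal. Therefore $P_{ea'}=P_{0a'}$. ∎

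### A.6 Proof of Theorem 3

**Upper bound.** Let $G_j$ be the log-density ratio for switching factor $j$ while the others stay at their reference values. At the common critical point, let $H_j$ be its Hessian.

Equation (8), applied to each pair of factors, gives $\nabla G_i\cdot\nabla G_j\equiv0$ at that noise level. The quadratic Taylor term gives

$$H_iH_j+H_jH_i=0\qquad(i\ne j).$$

Let $\Gamma_j=\operatorname{sign}(H_j)$. Since $H_j$ is invertible, interpolation on its eigenvalues and their negatives expresses $\Gamma_j$ as an odd polynomial in $H_j$. Hence

$$\Gamma_j^\top=\Gamma_j,\qquad\Gamma_j^2=I,\qquad\Gamma_i\Gamma_j=-\Gamma_j\Gamma_i\quad(i\ne j). \tag{10}$$

The matrix $\Gamma_2$ exchanges the two eigenspaces of $\Gamma_1$, so each has dimension $d/2$. In an adapted orthonormal basis,

$$\Gamma_1=\begin{pmatrix}I&0\\0&-I\end{pmatrix},\qquad\Gamma_j=\begin{pmatrix}0&O_j\\O_j^\top&0\end{pmatrix}\quad(j\ge2).$$

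For matrices of this form, (10) is equivalent to the conditions of (F4) on $O_2,\dots,O_n$. Thus $n-1\le\varrho(d/2)$.

**Construction.** Conversely, if $d$ is even and $2\le n\le1+\varrho(d/2)$, then (F4) supplies matrices satisfying (10). Put $\Gamma(\omega)=\sum_j\omega_j\Gamma_j$. This matrix has trace zero, and its square is $\|\omega\|^2I$.

For $\|\omega\|=r<1$, write $s_t=(1+t)^2-r^2$. Then

$$\big((1+t)I+\Gamma(\omega)\big)^{-1}=\frac{(1+t)I-\Gamma(\omega)}{s_t},\qquad\det\big((1+t)I+\Gamma(\omega)\big)=s_t^{d/2}.$$

The noised density of $N(0,I+\Gamma(\omega))$ is therefore

$$\psi_r(t,y)\prod_{j=1}^n\exp\Big(\frac{\omega_j\,y^\top\Gamma_jy}{2s_t}\Big), \tag{11}$$

where $\psi_r$ depends on $\omega$ only through $r$.

Let factor $j$ choose $\omega_j=\pm r/\sqrt n$. By (4) and (11), the family is additive. Its $j$th contrast is a nonzero multiple of $\Gamma_jz$, so it is fully overlapping at $z=0$. This proves (i).

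**Mixtures and failure of factorization.** Let $d$ be even and take $n=2$. Draw $\omega_1,\omega_2\in\{\pm\frac12\}$ independently, with the law of $\omega_1$ depending on $e$ and the law of $\omega_2$ depending on $a$. Choose these laws so that both means vary. Given $\omega$, draw $Y\sim N(0,I+\Gamma(\omega))$.

Averaging (11) gives $\psi_r$ times a function indexed by $e$ times a function indexed by $a$. The family is thus velocity invariant. Deterministic choices of $\omega$ give Gaussian laws. Random choices give finite mixtures of distinct Gaussians, which are not Gaussian.

The covariance is $I+(\mathbb E\omega_1)\Gamma_1+(\mathbb E\omega_2)\Gamma_2$. Each factor therefore changes it by a matrix of rank $d$. Under (2), in any linear coordinates, these two ranks sum to at most $d$. Hence (2) is impossible.

For odd $d\ge3$, append an independent standard normal coordinate to the example in dimension $d-1$. The ranks then sum to $2(d-1)>d$. This proves (ii). ∎

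### A.7 Proof of Theorem 4

By (5), $u_{ea}u_{00}=e^{c(t)}u_{e0}u_{0a}$ at noise covariance $tI$. This identity extends to complex $y$. Evaluate it at $y=it\xi$ and cancel the common Gaussian factors. We obtain

$$\chi_{ea}^t\chi_{00}^t=e^{c(t)}\chi_{e0}^t\chi_{0a}^t,\qquad\chi_{ea}^t(\xi)=\int e^{i\xi\cdot x-\|x\|^2/(2t)}P_{ea}(dx).$$

As $t\to\infty$, each $\chi_{ea}^t$ converges to the characteristic function of $P_{ea}$. Taking $\xi=0$ shows that $c(t)\to0$. This proves the convolution identity.

Integrating an integrable affine $g$ against that identity gives $\mu_e(a)+\mu_0(0)=\mu_e(0)+\mu_0(a)$.

Conversely, the point masses at $y+eb+am$, for $e,a\in\{0,1\}$, have the form (2) with $\Sigma=0$. Invariance of their CATEs gives

$$g(y+b+m)-g(y+b)=g(y+m)-g(y)$$

for all $y,b,m$. Thus $g-g(0)$ is additive and continuous, and hence linear. ∎

### A.8 Proof of Theorem 5

**The true fields.** Let $V_a(\tau)=\tau^2\sigma_a^2+(1-\tau)^2$. Gaussian conditioning gives

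$$v_{ea}(\tau,z)=\frac{V_a'}{2V_a}\,z+\frac{(1-\tau)(be+\delta a)}{V_a}.$$

The trajectory of this field from $U$ is $\tau(be+\delta a)+\sqrt{V_a}\,U$. So the generator is exact when $\lambda=0$. Moreover,

$$\square v=\eta(\tau):=b(1-\tau)\Big(\frac1{V_1}-\frac1{V_0}\Big)>0\qquad(0<\tau<1).$$

**The penalized fields.** The integrand of (3) is a strictly convex quadratic in the four values $\hat v_{ea}(\tau,z)$. Its first-order conditions give

$$\hat v_{ea}=v_{ea}-(-1)^{e+a}w_{ea}\,\eta,\qquad w_{ea}=\frac{\lambda\bar p/p_{ea}}{1+\lambda\bar p\sum_{e',a'}p_{e'a'}^{-1}}\in(0,1).$$

These fields are smooth in $(\tau,z,\delta)$ for $\tau\in[0,1]$, and they grow at most linearly in $z$. Their trajectories $Z_\tau$ therefore exist uniquely and depend continuously on $\delta$.

**The generated effects.** Variation of constants gives

$$Z_1=be+\delta a+\sigma_aU-(-1)^{e+a}\sigma_a\int_0^1\frac{w_{ea}(\tau,Z_\tau)\,\eta(\tau)}{\sqrt{V_a(\tau)}}\,d\tau.$$

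The integral is positive, and it is bounded uniformly in $U$ and $\delta$. The generated mean is thus

$$be+\delta a-(-1)^{e+a}\varepsilon_{ea}(\delta),$$

where each $\varepsilon_{ea}$ is positive and, by bounded convergence, continuous.

In environment $1$, the generated CATE is $\delta-\varepsilon_{11}(\delta)-\varepsilon_{10}(\delta)$. It is negative at $\delta=0$, and hence on some interval $[0,\delta_0)$.

For $0<\delta<\delta_0$, the tilt therefore gives the better intervention $a=1$ probability below $1/2$. Its true value is below that of the uniform logger, even before its KL cost is subtracted. ∎
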